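# HOW FAR LABEL-DRIVEN DIFFUSION CAN BE FROM A DIFFUSION: SHARP EXPONENTS FOR THE SPECTRAL RADIUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how large an eigenvalue of the kernel $\Gamma(t)=P^{1-t}D^t$ of Supervised and Semi-Supervised Diffusion Maps can be. Here $P$ and $D$ are row-stochastic Gaussian kernels on the labels and on the data, and the powers are matrix powers. The kernel was introduced as the transition matrix of a Markov chain, which would force its spectral radius to be one. With $n$ labeled samples, at most $n$ unlabeled samples, and $t$ bounded away from $0$ and $1$, we prove that the worst-case spectral radius is $n^{1-o(1)}$ in regression and $n^{1/2-o(1)}$ in two-class classification. The regression exponent is attained by a planar dataset in which every label equals its sample, except that two labels are swapped. It is also attained with scalar labels and high-dimensional data. Doubly stochastic normalization removes the large eigenvalues, but the row of a test sample can still have negative mass $n^{1/2-o(1)}$, and this exponent is optimal too.

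## 1 INTRODUCTION

Diffusion Maps (Coifman & Lafon, 2006) embeds a dataset using the eigenvectors of a random walk on it. The eigenvalues of a random walk lie in the unit disc. This keeps the coordinates of the embedding bounded and lets them be read as modes that do not grow with time.

Mendelman & Talmon (2025) brought labels into this framework with Supervised and Semi-Supervised Diffusion Maps (SDM and SSDM). They build one walk $D$ on the data and another walk $P$ on the labels, and they compute the embedding from $\Gamma(t)=P^{1-t}D^t$. They describe the resulting kernel as a transition matrix and call the process label-driven diffusion. Their theory, however, concerns the ordinary product $PD$, while their experiments show that the fractional powers matter for accuracy.

We ask how much of the Markov interpretation of $PD$ can be extended to $\Gamma(t)$. A root of a stochastic matrix can have negative entries, so only an approximate extension can be expected. There are reasons to hope for one. Both factors of $\Gamma(t)$ have spectrum in $[0,1]$, its rows sum to one, it is stochastic at $t=0$ and $t=1$, and it equals $D$ whenever $P=D$.

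We show that, without assumptions on the sampling density, not even an approximate extension holds. Throughout, $n$ is large, there are at most $n$ unlabeled samples, and $t$ ranges over a fixed closed subinterval of $(0,1)$. We prove the following:

- **Sharp Exponent for Regression**: The spectral radius is $O(n)$. Swapping two labels of a planar dataset can raise it from at most $6$ to $n^{1-o(1)}$, for all these $t$ at once. Scalar labels also reach $n^{1-o(1)}$ when the data dimension is unrestricted.

- **Sharp Exponent for Two Classes**: The spectral radius is $O(\sqrt n)$, and a planar dataset with one rare class reaches $n^{1/2-o(1)}$.

- **Other Normalizations**: For vector labels, the regression exponent is unchanged under plain row normalization. Under doubly stochastic normalization, the worst-case negative mass of a row is $n^{1/2-o(1)}$.

These are worst-case asymptotic results. They contradict neither the propositions of Mendelman & Talmon on $PD$ nor their benchmark results.

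## 2 RELATED WORK

Earlier work relevant to our question follows three lines.

The first combines two kernels in a way that bounds the spectrum automatically. Alternating Diffusion (Lederman & Talmon, 2018; Talmon & Wu, 2019) and its landmark version (Yeh et al., 2024) produce stochastic matrices. Katz et al. (2020) interpolate between symmetric kernels along a geodesic of positive definite matrices, on which the norm is at most one.

The second concerns the signs of the entries of matrix powers. Micchelli & Willoughby (1979) characterized the functions that preserve entrywise nonnegative positive semidefinite matrices. Guillot et al. (2013) deduced a conjecture of Johnson et al. (2011): a non-integer power preserves all such matrices of order $n$ exactly when its exponent is at least $n-2$. Higham & Lin (2011) study when roots of stochastic matrices are stochastic. These are the closest results we know of, and they show that negative entries occur. Negative entries alone do not give large eigenvalues, since symmetric kernels satisfy $\|\Gamma(t)\|\le1$.

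The third bounds the decay of the entries of fractional powers from above (see Schweitzer, 2021, and the references there). We need bounds from below, for Gaussian kernels whose normalization is dictated by the point set.

We know of no earlier superconstant lower bound on the spectral radius of $\Gamma(t)$. Our constructions borrow two known ideas. An exponential diagonal similarity can make a symmetric matrix highly non-normal (Trefethen & Embree, 2005). Noise in mutually orthogonal directions rescales the off-diagonal part of a Gaussian kernel (El Karoui, 2010; Landa et al., 2021).

## 3 BACKGROUND

### 3.1 DIFFUSION KERNELS

For points $x_i$ in a Euclidean space, with repetitions allowed, let

$$W_{ij}=e^{-\|x_i-x_j\|^2/\epsilon},\qquad q_i=\sum_jW_{ij},\qquad \pi_i=\sum_j\frac{W_{ij}}{q_iq_j},\qquad K_{ij}=\frac{W_{ij}}{\pi_iq_iq_j}.\tag{1}$$

This is the two-step normalization used by SDM and SSDM. We call $q_i$ the degree of sample $i$, and we take $\epsilon=1$ unless stated otherwise.

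Let $\Pi=\operatorname{diag}(\pi)$. The matrix $S=\Pi^{1/2}K\Pi^{-1/2}$ is symmetric, with spectrum in $[0,1]$. For $0<s\le1$,

$$S_{ij}=W_{ij}\sqrt{K_{ii}K_{jj}},\qquad K_{ii}=\frac1{q_i^2\pi_i},\qquad [K^s]_{ij}=[S^s]_{ij}\sqrt{\pi_j/\pi_i}.\tag{2}$$

We write $\|\cdot\|$ for the spectral norm and $\rho$ for the spectral radius. We use two standard facts (Bhatia, 1997, Chapter V and Theorem X.1.1). For positive semidefinite $A,B$ and $0<s<1$,

$$A^s=c_s\int_0^\infty\lambda^{s-1}A(A+\lambda I)^{-1}d\lambda,\qquad c_s=\frac{\sin(\pi s)}{\pi},\tag{3}$$

$$\|A^s-B^s\|\le\|A-B\|^s.\tag{4}$$

### 3.2 LABEL-DRIVEN DIFFUSION

There are $n$ labeled and $m$ unlabeled samples. SDM is the case $m=1$. The data kernel $D$ is Eq. 1 on all $n+m$ samples. The label kernel $P$ is Eq. 1 on the $n$ labels, extended by the identity on the unlabeled samples.

In regression, the labels are Euclidean. With two classes, the label distance is zero within a class, and between the classes it is the average distance between their samples. The embedding has coordinates $\mu_kv_k$, where $(\mu_k,v_k)$ are the eigenpairs of

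$$\Gamma(t)=P^{1-t}D^t.$$

Powers are defined by eigendecomposition, as in Appendix C.4 of Mendelman & Talmon. Their Appendix F mentions computing the powers by SVD. For a nonsymmetric kernel, raising the singular values to a power gives a different matrix, which we do not analyze.

We fix $t_0\in(0,1/2)$ and let $\mathcal I=[t_0,1-t_0]$. "Large $n$" and all $o(1)$ terms may depend on $t_0$. By Eqs. 2 and 4, $\rho(\Gamma(t))$ is continuous in the two affinity matrices, uniformly over $t\in\mathcal I$. In particular, the repeated points in our examples can be made distinct with an arbitrarily small change in the spectral radius.

## 4 PROPOSED CONSTRUCTION

Eq. 2 suggests how a large eigenvalue could arise. Suppose that the weights $\pi$ of two samples differ by a factor close to $n$, which is the largest possible. Suppose also that their entry in $S^s$ has magnitude $n^{-o(1)}$. Then $K^s$ amplifies by nearly $\sqrt n$ in one direction between them. Swapping their labels reverses this direction in $P$, so a round trip through $P^{1-t}D^t$ amplifies by nearly $n$. The difficulty is to meet both requirements with a Gaussian kernel on only $n$ points.

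Let $\eta_n=(\log\log n/\log n)^{1/3}$, and set

$$b=\Big\lfloor\frac1{5\eta_n}\Big\rfloor,\qquad \ell=8b^2,\qquad U=\sqrt{n/2},\qquad R=U^{1/\ell},\qquad g=R^{-1/(2b)}.\tag{5}$$

Define $h,H>0$ by $e^{-h^2}=g$ and $e^{-H^2}=1/U$.

**Definition 1.** *A two-line configuration consists, for each $k=0,\dots,\ell$, of one outlier $o_k$ at $(hk,0)$ and $z_k$ bulk samples at $(hk,H)$, where $UR^k\le z_k\le4UR^k$.*

The bulk is close enough to control the degrees of the outliers, yet far enough to be almost decoupled from them in $S$. It therefore imposes a wide range of weights on a chain of only $O((\log n)^{2/3})$ samples.

Our labeled set is the configuration with $z_k=\lceil UR^k\rceil$ for $k<\ell$, and with $z_\ell$ chosen to make the total $n$. The other sites hold $o(n)$ samples, so $n/2\le z_\ell\le n$. We put the $m\le n$ unlabeled samples at $(h\ell,H)$. The full dataset is then also a two-line configuration.

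## 5 THEORETICAL RESULTS

Let $\kappa_D$ be the ratio of the largest degree to the smallest degree in the data. Let $\kappa_P$ be the same ratio for the $n$ labels.

**Proposition 1.** *For every regression dataset and every $0<t<1$,*

$$\rho(\Gamma(t))\le\|\Gamma(t)\|\le\sqrt{\kappa_P\kappa_D}\le\sqrt{n(n+m)}.$$

*For every two-class dataset, $\|\Gamma(t)\|\le\sqrt{3(n+m)}$.*

See Appendix A.1 for the proof. Our main result is that these elementary bounds have the correct exponents.

**Proposition 2.** *Let $n$ be large and $0\le m\le n$. Give the planar dataset of Section 4 the labels $y_i=x_i$. Then $\rho(\Gamma(t))\le6$ for all $0<t<1$. After the labels of $o_0$ and $o_\ell$ are swapped,*

$$\rho(\Gamma(t))\ge n^{1-9\eta_n}\qquad\text{for all }t\in\mathcal I.$$

The negative mass of a row is the sum of the absolute values of its negative entries. The rows of $\Gamma(t)$ sum to one, and every operator norm dominates $\rho$. This gives the following.

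**Corollary 1.** *After the swap, for every $t\in\mathcal I$, some row of $\Gamma(t)$ has negative mass at least $(n^{1-9\eta_n}-1)/2$. The leading embedding coordinate has norm at least $n^{1-9\eta_n}$, whether it is formed from unit eigenvectors or from unit singular vectors of $\Gamma(t)$.*

The guarantee of Mendelman & Talmon for $PD$ has error $(N_2^2/N_1^3+N_2/N_1^2)^{1/2}$, where all neighborhoods have between $N_1$ and $N_2$ samples. Large eigenvalues persist in the regime where this error vanishes.

**Corollary 2.** *Fix a large $n$ and $t\in\mathcal I$. Replace each labeled sample of the swapped dataset by $N$ copies, and use one test sample at $(h\ell,H)$ whose hidden label is its position. Then all neighborhoods have between $N$ and $Nn+1$ samples, $\kappa_P,\kappa_D\le n+1$, and*

$$\liminf_{N\to\infty}\rho(\Gamma(t))\ge n^{1-9\eta_n}.$$

Thus the bound $\sqrt{\kappa_P\kappa_D}$ also has the correct exponent, however large the neighborhoods are. See Appendices A.2 and A.3 for the proofs of Proposition 2 and Corollary 2.

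Next, we turn to the two most common types of labels.

**Proposition 3.** *Let $n$ be large and $0\le m\le n$. In the dataset of Section 4, let $\{o_0,o_\ell\}$ be one class, and let the other labeled samples form the second class. For every sufficiently small label kernel scale, $\rho(\Gamma(t))\ge n^{1/2-5\eta_n}$ for all $t\in\mathcal I$.*

**Proposition 4.** *For large $n$ and $0\le m\le n$, there is a dataset with real scalar labels, and with data dimension depending on $n$, such that $\rho(\Gamma(t))\ge n^{1-o(1)}$ for all $t\in\mathcal I$.*

See Appendices A.4 and A.5 for the proofs.

Finally, we consider two alternatives to Eq. 1. The first is the row normalization $K_{ij}=W_{ij}/q_i$, which Mendelman & Talmon use in their proofs. The second is the doubly stochastic normalization (see Wormell & Reich, 2021; Landa et al., 2021). It sets $K_{ij}=u_iW_{ij}u_j$, where $u$ is the unique positive vector for which all row sums equal one (Sinkhorn, 1964).

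**Proposition 5.** *Let $n$ be large and $1\le m\le n$, and let the data and the labels be Euclidean, of unrestricted dimension.*

*(a) Under row normalization, $\rho(\Gamma(t))\le\sqrt{n(n+m)}$. Some dataset has $\rho(\Gamma(t))\ge n^{1-o(1)}$ for all $t\in\mathcal I$.*

*(b) Under doubly stochastic normalization, $\rho(\Gamma(t))=1$, and every row has negative mass at most $\sqrt{n+m}$. There are data such that, for all labels and all $t\in\mathcal I$, the row of one test sample has negative mass at least $n^{1/2-o(1)}$.*

See Appendix A.6 for the proof.

## 6 TOY EXAMPLE

The construction of Section 4 needs very large $n$. If the rate is not a concern, three outliers and one cluster already give an unbounded spectral radius. The parameters in this section are independent of Eq. 5.

Fix $c,h>0$, and let $g=e^{-h^2}$ and $R=c/g$. Put $Z$ samples at $(0,H)$, where $e^{-H^2}=Z^{-2/3}$. For $k=0,1,2$, put $o_k$ at $(hk,\alpha_k)$, where $\alpha_k<H$ solves

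$$h^2k^2+(H-\alpha_k)^2=H^2+k\log R.$$

As $Z\to\infty$, we have $\alpha_k\to0$ and $q_{o_k}\sim Z^{1/3}R^{-k}$. The probabilities of moving between the cluster and the outliers tend to zero. The probability of moving from $o_j$ to $o_k$ becomes proportional to $g^{(j-k)^2}R^k$. If we then let $g\to0$, the walk on the outliers tends to

$$\begin{pmatrix}\lambda&1-\lambda&0\\0&\lambda&1-\lambda\\0&0&1\end{pmatrix},\qquad\lambda=\frac1{1+c}.$$

The powers of the four-site transition matrix converge too, because $z^s$ is holomorphic near $\{\lambda,1\}$.

Take $y_i=x_i$ and swap the labels of $o_0$ and $o_1$. In the limit, $\Gamma(t)$ on the four sites is block triangular, with the diagonal block

$$\lambda\begin{pmatrix}1&0\\(1-t)c&1\end{pmatrix}\begin{pmatrix}1&tc\\0&1\end{pmatrix}.$$

This block is nonnegative, so its spectral radius is at least its diagonal entry $(1+t(1-t)c^2)/(1+c)$. The entry exceeds $2$ at $t=1/2$ and $c=9$, and it is unbounded in $c$.

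## 7 CONCLUSION

The Markov interpretation of $PD$ does not extend to $P^{1-t}D^t$ in the worst case. For $t$ bounded away from the endpoints and $m\le n$, the spectral radius grows with exponent $1$ in regression and $1/2$ with two classes. Bounded degree ratios or doubly stochastic normalization prevent this growth, although the latter does not restore nonnegativity. We have not determined the $n^{o(1)}$ factors, or the exponent for scalar labels when the data dimension is fixed.

# A THEORETICAL RESULTS: PROOFS

## A.1 PROOF OF PROPOSITION 1

By Eq. 1, $\pi_i$ is an average of the numbers $1/q_j$ with weights $W_{ij}/q_i$. Hence

$$1/q_{\max}\le\pi_i\le1/q_{\min}.\tag{6}$$

Eq. 2 then gives $\|K^s\|\le\sqrt{q_{\max}/q_{\min}}$. Degrees lie between one and the number of samples, which proves the regression bound.

Now consider two classes of sizes $n_1\le n_2$, with affinity $\chi\in(0,1]$ between them. Let $Q$ be the orthogonal projection that averages within each class and fixes the unlabeled coordinates. The kernel $P$ vanishes on $\ker Q$. On the range of $Q$, its eigenvalues are $1$ and one number $\theta\in[0,1)$. Therefore

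$$P^s=(1-c)Q+cP,\qquad c=\frac{1-\theta^s}{1-\theta}\in[0,1].\tag{7}$$

Put $w_1=n_1/(n_1+\chi n_2)$ and $w_2=n_2/(n_2+\chi n_1)\ge1/2$. The probability of moving from class 2 to class 1 is at most $\chi w_1/w_2\le2n_1/n_2$. It follows that every column sum of $P$ is at most $3$. Since the row sums are one, $\|P\|\le\sqrt3$. By Eq. 7, $\|P^s\|\le\sqrt3$, and the claim follows. $\square$

## A.2 LONG-RANGE ENTRIES OF FRACTIONAL POWERS

**Lemma 1.** *Let $J=A^{1/2}(I+E)A^{1/2}$ be indexed by $0,\dots,\ell$. Here $A=\operatorname{diag}(a_k)$ with $0<a_*\le a_k\le1$, and $E$ is symmetric with zero diagonal. Let $s\in\mathcal I$ and $\ell\ge7$.*

*(a) Suppose that $E_{jk}=g^{(j-k)^2}$ for $j\ne k$, where $0<g\le\ell^{-3}$. Suppose also that $a_*\ge g^{\ell/4}$, and that $a_k\le Ca_*$ for all but at most $\ell/4$ indices. If $\ell$ is large in terms of $C$ and $t_0$, then $|[J^s]_{0\ell}|\ge g^{2\ell}$.*

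*(b) Suppose that $E$ is tridiagonal, with $1/20\le E_{k,k+1}\le1/4$. Then $|[J^s]_{0\ell}|\ge c_s20^{-\ell}a_*^2/(2\ell^2)$.*

***Proof.*** In both cases the row sums of $E$ are at most $1/2$, so $J$ is positive definite. With $\Theta=\operatorname{diag}(a_k/(a_k+\lambda))$,

$$(J+\lambda I)^{-1}=A^{-1/2}\sum_{r\ge0}(-1)^r\Theta(E\Theta)^rA^{-1/2}.$$

By Eq. 3, $[J^s]_{0\ell}=-c_s\int_0^\infty\lambda^s[(J+\lambda I)^{-1}]_{0\ell}\,d\lambda$. We expand over walks $\omega=(\omega_0,\dots,\omega_r)$ from $0$ to $\ell$:

$$[J^s]_{0\ell}=-\frac{c_s}{\sqrt{a_0a_\ell}}\sum_\omega(-1)^rF(\omega)\prod_{i=1}^rE_{\omega_{i-1}\omega_i},\qquad F(\omega)=\int_0^\infty\lambda^s\prod_{i=0}^r\frac{a_{\omega_i}}{a_{\omega_i}+\lambda}\,d\lambda.\tag{8}$$

Every walk satisfies $F(\omega)\le\int_0^\infty\lambda^s(1+\lambda)^{-2}d\lambda\le1/t_0$. This justifies exchanging the sum and the integral. The straight walk $\omega^*=(0,1,\dots,\ell)$ satisfies

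$$F(\omega^*)\ge\int_0^\infty\lambda^se^{-(\ell+1)\lambda/a_*}d\lambda\ge\frac{a_*^{1+s}}{2\ell^2},\tag{9}$$

because $\int_0^\infty u^se^{-u}du\ge0.8$.

In case (b), every contributing walk has $r\equiv\ell\pmod2$. All terms of Eq. 8 therefore have the same sign, and the straight walk gives the bound.

In case (a), we must control cancellation. Let $d_i\ne0$ be the increments of $\omega$, and let $e(\omega)=\sum_id_i(d_i-1)$. Since $\sum_id_i=\ell$, the product in Eq. 8 equals $g^{\ell+e(\omega)}$. Every walk other than $\omega^*$ has $e(\omega)\ge2$.

A walk is determined by the ordered list of its steps with $d_i\ne1$, each recorded by its starting index and its increment. Hence

$$\sum_{\omega\ne\omega^*}\ell^{-e(\omega)}\le\sum_{u\ge1}\Big((\ell+1)\sum_{d\ne0,1}\ell^{-d(d-1)}\Big)^u\le\sum_{u\ge1}\Big(\frac{3(\ell+1)}{\ell^2}\Big)^u\le1.$$

Consequently, for every $e_0\ge2$,

$$\sum_{e(\omega)\ge e_0}g^{e(\omega)}\le(g\ell)^{e_0}.\tag{10}$$

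An index that $\omega$ does not visit must be jumped over, so there are at most $e(\omega)/2$ such indices. If $e(\omega)\le\ell$, the walk therefore visits at least three indices with $a_k\le Ca_*$. For these walks,

$$F(\omega)\le(Ca_*)^{1+s}\int_0^\infty\frac{u^s\,du}{(1+u)^3}\le C^2a_*^{1+s}.$$

By Eq. 10, the walks with $2\le e(\omega)\le\ell$ contribute at most $C^2\ell^{-4}a_*^{1+s}$ to $\sum_\omega g^{e(\omega)}F(\omega)$.

Since $a_*^{1+s}\ge g^{\ell/2}$, the walks with $e(\omega)>\ell$ contribute at most

$$(g\ell)^\ell/t_0\le g^{2\ell/3}/t_0\le\ell^{-\ell/2}a_*^{1+s}/t_0.$$

For large $\ell$, the two contributions total at most half of the bound in Eq. 9. Thus $|[J^s]_{0\ell}|\ge c_sg^{3\ell/2}/(4\ell^2)\ge g^{2\ell}$. $\square$

We now use the parameters of Eq. 5, and we set

$$\delta=g^\ell=(n/2)^{-1/(4b)},\qquad T=g^{-b^2}=\delta^{-1/8},\qquad\nu=2\ell+2.$$

We have $\log(1/g)=\log(n/2)/(32b^3)\ge(125/32-o(1))\log\log n$, whereas $3\log\ell\le2\log\log n$. Hence, for large $n$,

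$$g\le\ell^{-3},\qquad n^{-3\eta_n/2}\le\delta\le\ell^{-3\ell}.\tag{11}$$

**Lemma 2.** *For large $n$, every two-line configuration satisfies*

$$\pi_{o_0}/\pi_{o_\ell}\ge\delta U^2\qquad\text{and}\qquad|[S^s]_{o_0o_\ell}|\ge\delta^2/2\quad\text{for all }s\in\mathcal I.$$

***Proof.*** Let $G_{jk}=g^{(j-k)^2}$, and note that $\sum_{d\in\mathbb Z}g^{d^2}\le2$. Define

$$p_k=\sum_jG_{kj}R^j,\qquad\sigma_k=\sum_jG_{kj}/p_j.$$

*Step 1: the normalization.* The degree of $o_k$ is $q_k=\sum_jG_{kj}(1+z_j/U)$, which lies in $[p_k,5p_k]$. A bulk sample at site $k$ has degree $q'_k\ge Up_k$. Therefore $z_k/(Uq'_k)\le4R^k/(Up_k)\le4/p_k$.

Write $a_k=K_{o_ko_k}$. By Eq. 1,

$$\frac1{a_k}=q_k\sum_jG_{kj}\Big(\frac1{q_j}+\frac{z_j}{Uq'_j}\Big)\in\Big[\frac{p_k\sigma_k}5,\;25p_k\sigma_k\Big].\tag{12}$$

*Step 2: estimating $p_k\sigma_k$.* Since $R=g^{-2b}$, we have $g^{d^2}R^d=Tg^{(d-b)^2}$. Thus

$$p_kR^{-k}=T\sum_{d=-k}^{\ell-k}g^{(d-b)^2}.$$

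Let $\tau_k$ be the largest term on the right, including the factor $T$. It occurs at $d=\min(b,\ell-k)$. The sequence $\tau_k$ is nonincreasing, lies in $[1,T]$, and equals $T$ for $k\le\ell-b$. Moreover, $\tau_k\le p_kR^{-k}\le2\tau_k$.

Splitting the sum $\sigma_k$ into $j\le k$ and $j>k$ gives

$$R^k\sigma_k\le\sum_j\frac{g^{(k-j)^2}R^{k-j}}{\tau_j}\le\frac{2T}{\tau_k}+1.$$

Hence $p_k\sigma_k\le6T$ for every $k$.

For $b\le k\le\ell-b$, we keep only the term $j=k-b$ and use $R^b=T^2$:

$$p_k\sigma_k\ge TR^k\cdot\frac{T^{-1}}{2TR^{k-b}}=\frac T2.$$

By Eq. 12, every $a_k$ is at least $a_*:=1/(150T)$. All but at most $2b\le\ell/4$ of them are at most $10/T=1500a_*$.

*Step 3: the weights.* We have $q_\ell\ge U$ and $q_0\le10T$. By Eq. 2, for large $n$,

$$\frac{\pi_{o_0}}{\pi_{o_\ell}}=\frac{q_\ell^2a_\ell}{q_0^2a_0}\ge\frac{U^2}{15000\,T^3}\ge\delta U^2.$$

*Step 4: the entry.* By Eq. 2, the outlier block of $S$ is $J=A^{1/2}GA^{1/2}$, where $A=\operatorname{diag}(a_k)$. Since $a_*\ge\delta^{1/4}$ for large $n$, Lemma 1(a) gives $|[J^s]_{0\ell}|\ge\delta^2$.

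The block of $S$ between the outliers and the bulk is $U^{-1}A^{1/2}GY$. Here $Y_{ji}=\sqrt{K_{ii}}$ if bulk sample $i$ is at site $j$, and $Y_{ji}=0$ otherwise. The rows of $Y$ have disjoint supports. Their squared norms $z_jK_{ii}$ are probabilities of staying at a site, so $\|Y\|\le1$.

This block therefore has norm at most $2/U$. By Eq. 4, deleting it and its transpose changes $S^s$ by at most $(2/U)^{t_0}$ in norm. By Eq. 11, this is at most $\delta^2/2$ for large $n$. $\square$

## A.3 PROOFS OF PROPOSITION 2 AND COROLLARY 2

***Proof*** *of Proposition 2.* Let $\pi^D,S_D$ belong to the data, and let $\pi^P,S_P$ belong to the labels. On the unlabeled samples, set $S_P=I$ and $\pi_i^P=\pi^D_i$, which is consistent with the last identity in Eq. 2. Let

$$r_i=\sqrt{\pi_i^P/\pi_i^D},\qquad\Delta=\operatorname{diag}(r).$$

Then $\Gamma(t)$ is similar to $\Delta^{-1}S_P^{1-t}\Delta S_D^t$. Consequently,

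$$\rho(\Gamma(t))\le\frac{\max_ir_i}{\min_ir_i},\qquad\operatorname{tr}\Gamma(t)=\sum_{i,j\le n}[S_P^{1-t}]_{ij}[S_D^t]_{ij}\frac{r_j}{r_i}+\sum_{i>n}[S_D^t]_{ii}.\tag{13}$$

Let $\hat\pi$ be the weights of the labeled data alone. Adding the unlabeled samples multiplies each multiplicity and each degree by a factor in $[1,3]$. Hence $\hat\pi_i/9\le\pi_i^D\le3\hat\pi_i$.

Before the swap, $\pi^P=\hat\pi$ on the labeled samples. Thus $r_i^2\in[1/3,9]$ for all $i$, and $\rho(\Gamma(t))\le\sqrt{27}<6$.

The swap permutes the labels without changing their multiset, so among the $r_i$ it changes only $r_{o_0}$ and $r_{o_\ell}$. We apply Lemma 2 to both the labeled data and the full data. It gives

$$\frac{r_{o_\ell}}{r_{o_0}}=\Big(\frac{\hat\pi_{o_0}}{\hat\pi_{o_\ell}}\cdot\frac{\pi^D_{o_0}}{\pi^D_{o_\ell}}\Big)^{1/2}\ge\delta U^2.$$

It also shows that the term $(i,j)=(o_0,o_\ell)$ in Eq. 13 has magnitude at least $(\delta^2/2)^2\delta U^2=\delta^5n/8$.

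Every other term has $r_j/r_i\le5\sqrt n$. Indeed, if both indices are swapped samples, the ratio is at most one. Otherwise one of $r_i,r_j$ lies in $[1/3,3]$, and the other lies in $[(2n)^{-1/2},(2n)^{1/2}]$ by Eq. 6.

There are only $\nu$ distinct points. Thus $S_D^t$ and the labeled block of $S_P^{1-t}$ have rank at most $\nu$ and Frobenius norm at most $\sqrt\nu$. By Cauchy–Schwarz, the other terms of the double sum total at most $5\nu\sqrt n$ in magnitude. The last sum in Eq. 13 is at most $\nu$.

The matrix $\Gamma(t)$ also has rank at most $\nu$. By Eq. 11, for large $n$,

$$\rho(\Gamma(t))\ge\frac{|\operatorname{tr}\Gamma(t)|}\nu\ge\frac{\delta^5n}{8\nu}-6\sqrt n\ge\delta^6n\ge n^{1-9\eta_n}.\tag{14}$$

$\square$

***Proof*** *of Corollary 2.* The bounds on neighborhoods and degrees hold because every site carries at least $N$ of the $Nn+1$ samples.

Let $\bar K$ be the site-to-site transition matrix of a kernel $K$. For samples $i,j$ at sites $u,v$, the entry $[K^s]_{ij}$ equals $[\bar K^s]_{uv}$ divided by the multiplicity of $v$. This holds for positive integer powers, and hence for all $s>0$ by polynomial interpolation on the spectrum.

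The matrix $\bar K$ depends continuously on the multiplicities, and only through their ratios. As $N\to\infty$, the trace of $\Gamma(t)$ therefore tends to the trace for the original swapped dataset with $m=0$. The rank remains at most $\nu$, so Eq. 14 gives the claim. $\square$

## A.4 PROOF OF PROPOSITION 3

As the label scale tends to zero, $P$ tends to the projection $Q$ of Appendix A.1. By Eq. 7, $\Gamma(t)\to QD^t$ uniformly in $t$. Let $\mathcal C=\{o_0,o_\ell\}$, and let $\mathcal C'$ be the other class. Then

$$\operatorname{tr}(QD^t)=\frac{\mathbf 1_{\mathcal C}^\top D^t\mathbf 1_{\mathcal C}}2+\frac{\mathbf 1_{\mathcal C'}^\top D^t\mathbf 1_{\mathcal C'}}{n-2}+\sum_{i>n}[D^t]_{ii}.$$

By Eq. 2 and Lemma 2, the first term has magnitude at least $\delta^{5/2}U/4-1$. The third term lies in $[0,\nu]$.

For the second term, the inequality $2/(q_iq_j)\le q_i^{-2}+q_j^{-2}$ gives $\sum_i\pi_i\le\sum_i1/q_i$. This is at most $\nu$, because each degree is at least the multiplicity of its site. By Eq. 6, $\sum_i1/\pi_i\le(2n)^2$. Hence

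$$|\mathbf 1_{\mathcal C'}^\top D^t\mathbf 1_{\mathcal C'}|\le\|\Pi^{-1/2}\mathbf 1_{\mathcal C'}\|\,\|\Pi^{1/2}\mathbf 1_{\mathcal C'}\|\le2n\sqrt\nu.$$

Since $QD^t$ has rank at most $\nu$, Eq. 11 gives, for large $n$,

$$\rho(QD^t)\ge\frac{\delta^{5/2}U}{4\nu}-5\ge2\delta^3\sqrt n\ge2n^{1/2-5\eta_n}.$$

The claim follows by continuity. $\square$

## A.5 PROOF OF PROPOSITION 4

In this subsection and the next, we replace Eq. 5 by

$$\ell=\lceil(\log n)^{2/3}\rceil,\qquad R=\lfloor(n/\ell^2)^{1/(2\ell)}\rfloor,\qquad M=R^{2\ell}.$$

We write $X\approx X'$ if $n^{-o(1)}\le X/X'\le n^{o(1)}$, uniformly in all indices and in $t\in\mathcal I$. Thus $M\approx n$. Since $\log R\le(\log n)^{1/3}$, completing the square shows that, for every fixed $c$,

$$\sum_{j=0}^\ell e^{-(j-k)^2}R^{cj}\approx R^{ck}.\tag{15}$$

Indeed, the ratio of the two sides lies between $1$ and $3e^{(c\log R)^2/4}$.

To *isolate* a sample in one view means to send it to infinity in that view, away from all other samples. The kernel then acts on it as the identity. We compute in this limit. By the continuity noted in Section 3.2, large finite distances give the same conclusions.

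**A mirrored chain.** Let $e_0,\dots,e_{\ell+1}$ be orthonormal vectors, and define

$$\zeta_k^\pm=\big(k,\;\pm(e_k+e_{k+1})/\sqrt2\big),\qquad k=0,\dots,\ell.$$

Let $G^\pm_{jk}$ be the affinity between $\zeta_j^+$ and $\zeta_k^\pm$. It lies between $e^{-4}e^{-(j-k)^2}$ and $e^{-(j-k)^2}$. The difference $O=G^+-G^-$ is exactly tridiagonal, with

$$O_{kk}=1-e^{-4},\qquad O_{k,k+1}=e^{-2}-e^{-4}.$$

Suppose that we add numbers in $[0,1]$ to the diagonal of $O$ and rescale it to unit diagonal. The entries next to the diagonal then lie in $[1/20,1/4]$, as Lemma 1(b) requires.

**The data.** Place a group $V_k^\pm$ of $R^{2k}$ samples at $\zeta_k^\pm$. Displace each of these samples by $\sqrt{k\log R}$ along its own new coordinate axis. Distinct samples of $V_j^+$ and $V_k^\pm$ then have affinity $R^{-j-k}G^\pm_{jk}$.

Also place $M$ bulk samples at each point $(k,0)$, and displace all of them by $\sqrt{\ell\log R}$ along one further common axis. Each bulk sample has degree at least $M$.

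By Eq. 15, the degree $q_k$ and the weight $\pi_k$ of a sample in $V_k^\pm$ satisfy

$$q_k=1-R^{-2k}+\sum_j(G^+_{kj}+G^-_{kj})R^{j-k}+R^{\ell-k}\sum_je^{-1-(j-k)^2}\approx R^{\ell-k},$$

$$q_k\pi_k=\frac{1-R^{-2k}}{q_k}+\sum_j(G^+_{kj}+G^-_{kj})\frac{R^{j-k}}{q_j}+\varepsilon_k\approx R^{k-\ell}.$$

Here $\varepsilon_k\in[0,R^{-k-\ell}]$ is the contribution of the bulk. Hence $d_k:=1/(q_k^2\pi_k)\approx1$ and $\pi_\ell/\pi_0\approx n$.

Let $f_k$ be the unit vector proportional to $\mathbf 1_{V_k^+}-\mathbf 1_{V_k^-}$. By symmetry, the span of the $f_k$ is invariant under $S_D$ and $D$. On this span, $S_D$ has the matrix

$$J_{jk}=\sqrt{d_jd_k}\,\big(O_{jk}+(1-R^{-2k})\mathbf 1_{j=k}\big).$$

Its diagonal entries are $\approx1$, and they are at most one because $\|S_D\|\le1$. Lemma 1(b) gives $|[J^t]_{0\ell}|\approx1$. By Eq. 2,

$$|f_0^\top D^tf_\ell|\approx\sqrt n,\qquad|f_\ell^\top D^tf_0|\le1.\tag{16}$$

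**The labels.** Let $g=\ell^{-3}$, and define $\beta$ by $Mg^{\beta\ell^2}=1$. Then $\beta^2\ell\le1/(9\log^2\ell)\le1/8$. Consider $\ell+1$ equally spaced real labels with affinities $g^{(j-k)^2}$ and multiplicities

$$m_k=\lceil Mg^{\beta(\ell-k)^2}\rceil,$$

so that $m_0=1$ and $m_\ell=M$. Completing the square, the degree $q'_k$ at site $k$ lies between one and two times

$$Mg^{\beta(\ell-k)^2/(1+\beta)}\sum_{i=0}^\ell g^{(1+\beta)\left(i-\frac{\ell-k}{1+\beta}\right)^2}.$$

The last sum lies in $[g^{1/2},3]$. Therefore $w_k=m_k/q'_k$ satisfies

$$\tfrac16\le w_k\,g^{-\beta^2(\ell-k)^2/(1+\beta)}\le2g^{-1/2}.$$

It follows that $w_k\approx1$ and $w_j/w_k\le12g^{-1/2-|j-k|/4}$. The probability of staying at site $k$ is thus

$$a'_k=\frac{w_k}{\sum_jg^{(j-k)^2}w_j}=1-O(g^{1/4})\ge\frac12.$$

The weight of a sample at that site is $w_k^2/(m_ka'_k)\approx1/m_k$. On the normalized indicator vectors of the sites, the symmetrized kernel has entries $g^{(j-k)^2}\sqrt{a'_ja'_k}$. By Lemma 1(a) with $a_*=1/2$ and $C=2$, the $(0,\ell)$ entry of its $(1-t)$-th power has magnitude at least $g^{2\ell}\approx1$.

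Place two copies of this label chain, marked $+$ and $-$, infinitely far apart on the real line. Assign $V_0^\pm$ and $V_\ell^\pm$ to the end sites of the corresponding copy. Fill the intermediate sites with new samples, which are isolated in the data view. Isolate the labels of all other labeled samples.

We have used at most $5(\ell+1)M\le n$ samples. The remaining labeled samples and the unlabeled samples are isolated in the data view.

Let $f'_k$ be the normalized difference of the indicators of site $k$ in the two copies. Then $f'_0=f_0$ and $f'_\ell=f_\ell$. By Eq. 2,

$$|f_\ell^\top P^{1-t}f_0|\approx\sqrt n,\qquad|f_0^\top P^{1-t}f_\ell|\le1.\tag{17}$$

**The eigenvalue.** The $2\ell$ distinct vectors among the $f_k$ and $f'_k$ are orthonormal, and their span is invariant under $P$ and $D$. For $0<k<\ell$, the vector $f_k$ is supported on samples isolated in $P$, and $f'_k$ is supported on samples isolated in $D$.

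The trace of $\Gamma(t)$ on this span therefore consists of $2\ell$ products of diagonal entries, each in $[0,1]$, together with

$$(f_\ell^\top P^{1-t}f_0)(f_0^\top D^tf_\ell)+(f_0^\top P^{1-t}f_\ell)(f_\ell^\top D^tf_0).$$

By Eqs. 16 and 17, the trace has magnitude $n^{1-o(1)}$. Dividing by $2\ell$ proves the claim. $\square$

## A.6 PROOF OF PROPOSITION 5

We keep the parameters and the mirrored chain of Appendix A.5. In each part, $f_k$ again denotes the unit vector proportional to $\mathbf 1_{V_k^+}-\mathbf 1_{V_k^-}$.

**(a)** Under row normalization, the last identity in Eq. 2 holds with $\pi=q$. This gives the upper bound, as in Appendix A.1.

For the lower bound, let every $V_k^\pm$ contain $M$ samples, displaced from $\zeta_k^\pm$ as in Appendix A.5. Use no bulk, and isolate all other samples. By Eq. 15, $q_k\approx MR^{-2k}$. On the span of the $f_k$, the symmetrized kernel is

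$$J_{jk}=\frac{MR^{-j-k}O_{jk}+(1-R^{-2k})\mathbf 1_{j=k}}{\sqrt{q_jq_k}}.$$

Since $MR^{-2k}\ge1$, Lemma 1(b) applies and gives $|[J^s]_{0\ell}|\approx1$ for $s\in\mathcal I$. Put $\xi=f_0-f_\ell$. Because $q_0/q_\ell\approx n$, we obtain $|\xi^\top D^s\xi|\approx\sqrt n$.

Let the labels equal the data, and then exchange the labels of $V_0^\pm$ with those of $V_\ell^\pm$. On the span of the $f_k$, this permutation acts as $\Sigma=I-\xi\xi^\top$, and $P=\Sigma D\Sigma$. The trace of $\Gamma(t)$ on the span is

$$\operatorname{tr}J-2\xi^\top D\xi+(\xi^\top D^{1-t}\xi)(\xi^\top D^t\xi).$$

The first term is at most $\ell+1$. Also $\xi^\top D\xi=J_{00}+J_{\ell\ell}\le2$, since $J$ is tridiagonal. The last term has magnitude $n^{1-o(1)}$. Dividing by $\ell+1$ proves the claim.

**(b)** Both kernels are now symmetric positive semidefinite contractions that fix $\mathbf 1$. Hence $\rho(\Gamma(t))=\|\Gamma(t)\|=1$, and every row has $\ell_1$ norm at most $\sqrt{n+m}$.

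For the lower bound, let $V_k^\pm$ consist of $R^{2k}$ samples exactly at $\zeta_k^\pm$. Put all remaining samples at $(\ell,0)$. By uniqueness, the scaling vector $u$ is constant on each site and invariant under the mirror symmetry. Write $u_k$ for its value on $V_k^\pm$.

A site with $z$ samples and scaling value $u$ satisfies $zu^2\le1$, and hence $zu\le\sqrt z$. By Eq. 15,

$$\frac1{u_k}\le2\sum_je^{-(j-k)^2}R^j+e^{-(\ell-k)^2}\sqrt{2n}\le n^{o(1)}R^k.$$

On the span of the $f_k$, the kernel $D$ has the matrix $J_{jk}=R^{j+k}u_ju_kO_{jk}$, whose diagonal entries are $\approx1$. Lemma 1(b) gives $|[J^t]_{0\ell}|\approx1$.

Let the single sample in $V_0^+$ be unlabeled. Its row in $\Gamma(t)$ equals its row in $D^t$, whatever the labels are. The inner product of this row with $\mathbf 1_{V_\ell^+}-\mathbf 1_{V_\ell^-}$ is $R^\ell[J^t]_{0\ell}$, which has magnitude $n^{1/2-o(1)}$. The $\ell_1$ norm of the row is at least this large, and its entries sum to one. Its negative mass is therefore at least $n^{1/2-o(1)}$. $\square$
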